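# Asymptotically optimal rounding rules for inner parallel sets of random linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible rounding approach tightens each linear constraint in proportion to the $\ell_1$-norm of the coefficients of its $m$ integer variables, so that componentwise rounding cannot violate it. We ask how much of this margin is needed by *any* rounding rule which is fixed in advance and has to work for every point.

For independent integrable coefficients we prove that the expected two-sided margin of every such rule is at least half the sum of their Gini mean differences. If the coefficients also share a fixed distribution, this bound is attained asymptotically, as $m\to\infty$, by a polynomial time rule which does not depend on that distribution. The best possible fraction of the $\ell_1$-margin is therefore the Gini index of the coefficients.

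For standard normal coefficients a line search along the diagonal is asymptotically optimal, and we determine the best rule of this type exactly in every dimension. Consequently, the least mean width of a convex body whose integer translates cover $\mathbb R^m$ is $1/\sqrt2+O(m^{-1/2})$ times that of the unit cube.

**Keywords** Rounding · inner parallel set · Gini index · mean width · lattice covering

**Mathematics Subject Classification** 90C11 · 90C10 · 52C17 · 52A40

## 1 Introduction

We consider mixed-integer optimization problems

$$
MIP_h:\quad \min_{(x,y)\in\mathbb R^n\times h\mathbb Z^m} f(x,y)\quad\text{s.t.}\quad \alpha_i^\top x+\beta_i^\top y\le b_i,\ \ i\in I,\qquad y^\ell\le y\le y^u,
$$

with mesh size $h>0$, index set $I=\{1,\dots,p\}$, and bounds whose finite entries lie in $h\mathbb Z$. We write $M_h$ for the feasible set and $\widehat M_h$ for its continuous relaxation.

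Neumann, Stein and Sudermann-Merx [18] construct points of $M_h$ by optimizing over an inner parallel set of $\widehat M_h$ and rounding each entry of $y$ to a nearest mesh point. This is safe once each $b_i$ is lowered by $\frac h2\|\beta_i\|_1$. The size of this term decides whether the inner parallel set is nonempty, and it enters the bounds on the objective value.

The $\ell_1$-norm appears because the errors of componentwise rounding fill a cube. Any other way of rounding has its own error set, and hence its own inner parallel set. This raises the question studied here.

> *Which rounding rule needs the smallest margin, and how small is that margin?*

The comparison of two rules depends on the constraint, so we average over it. For an integrable random variable $\zeta$ which is not almost surely zero, and an independent copy $\zeta'$, the *Gini mean difference* and the *Gini index* are

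$$
\Delta(\zeta):=\mathbb E|\zeta-\zeta'|,\qquad G(\zeta):=\frac{\Delta(\zeta)}{2\,\mathbb E|\zeta|}.
$$

We also put $\Delta(0)=0$. Suppose that the coefficients of the integer variables are independent copies of $\zeta$. We shall prove that, as $m\to\infty$, the least expected two-sided margin is $G(\zeta)+o(1)$ times that of componentwise rounding (Corollary 5.3). The rule which achieves this moves every entry to an adjacent mesh point, so the box constraints still need no tightening.

**Example 1.1** Some values of the Gini index are as follows.

| distribution of $\zeta$ | standard normal | uniform on $[-1,1]$ | uniform on $\{-1,1\}$ | uniform on $[0,1]$ |
|---|---|---|---|---|
| $G(\zeta)$ | $1/\sqrt2$ | $2/3$ | $1/2$ | $1/3$ |

We always have $G(\zeta)<1$, since $\zeta\zeta'>0$ with positive probability. On the other hand, $G(\zeta)\ge\mathbb P(\zeta=0)$. Our lower bound holds for every $m$, so it also shows that componentwise rounding is nearly optimal for sparse random constraints. □

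**Remark 1.2** As in [18], a rule must be safe for every point, and it does not inspect the constraints. It may depend on their distribution. Roundings computed from the constraint matrix [13], and randomized roundings which are allowed to fail [21], can get by with smaller margins. Our lower bound does not apply to them.

Inscribed cubes and line searches were already used by Hillier [8], and cubes also underlie the tests in [2]. To our knowledge, the later work on feasible rounding (e.g., [19,20]) has not asked whether the cube is the best choice.

For normal coefficients our question amounts to minimizing the mean width of a convex body $K$ with $K+\mathbb Z^m=\mathbb R^m$. In the plane, Choe's hexagon of perimeter $\sqrt2+\sqrt6$ is optimal [3]. Products of such hexagons bound the asymptotic ratio to the cube from above by about $0.966$, while Urysohn's inequality [22] bounds it from below by $\exp(-1/2)\approx0.607$. We are not aware of better earlier bounds. Corollary 4.4 shows that the ratio is $1/\sqrt2$.

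Lángi [11] minimized the mean width of three-dimensional parallelohedra of given volume, with the lattice left free. The high-dimensional results in [9,16,17] concern the surface area of tiles, which in [9] measures the sensitivity of a rounding to noise. Inclusion minimal covering bodies are studied in [5,12].

Section 2 defines the inner parallel set of a general rule, and Section 3 proves the lower bound. Section 4 treats line search rules, and Section 5 constructs the rules which match the lower bound for general distributions. Section 6 transfers the results to fixed constraints and to admissible mesh sizes. Section 7 states what remains open.

## 2 Rounding rules and their inner parallel sets

A *rounding rule* is any map $R:\mathbb R^m\to\mathbb Z^m$ for which $R(y)-y$ is bounded. We require neither measurability nor computability. On the mesh $h\mathbb Z^m$ it acts as $R_h(y):=hR(y/h)$. Its *error body* and the corresponding support function are

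$$
K_R:=\operatorname{cl}\operatorname{conv}\{R(y)-y\mid y\in\mathbb R^m\},\qquad \sigma_R(\beta):=\max_{\xi\in K_R}\beta^\top\xi .
$$

Since $R(-u)+u\in K_R$, we have

$$
K_R\cap(u+\mathbb Z^m)\ne\emptyset\quad\text{for all }u\in\mathbb R^m. \tag{2.1}
$$

The inner parallel set of $\widehat M_h$ for $R$ consists of all $(x,y)$ with $(x,y+h\xi)\in\widehat M_h$ for every $\xi\in K_R$.

We call $R$ *local* if $\|R(y)-y\|_\infty<1$ for all $y$. A local rule satisfies

$$
|\sigma_R(\beta)-\sigma_R(\beta')|\le\|\beta-\beta'\|_1\quad\text{for all }\beta,\beta'\in\mathbb R^m. \tag{2.2}
$$

It also permits the treatment of box constraints from [18, Prop. 2.4].

**Proposition 2.1** *Let $R$ be local, and let $(x,y)$ satisfy $y^\ell\le y\le y^u$ and*

$$
\alpha_i^\top x+\beta_i^\top y\le b_i-h\,\sigma_R(\beta_i),\quad i\in I.
$$

*Then $(x,R_h(y))\in M_h$.*

*Proof* The inequalities indexed by $I$ follow from $R_h(y)-y\in hK_R$. A mesh point which violates a box constraint violates it by at least $h$, whereas $\|R_h(y)-y\|_\infty<h$. □

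By the mean value theorem, a differentiable constraint $g(x,y)\le0$ on $\mathbb R^n\times\mathbb R^m$ may be included with the tightening $h\sup_{x,y}\sigma_R(\nabla_yg(x,y))$, if this is finite.

For a given rule, $h\sigma_R(\beta)$ is the smallest tightening of $\beta^\top y\le b$ which is safe for all $b$ and $y$. Replacing $R$ by $R(\cdot+a)$ translates $K_R$ by $a$, and merely moves tightening from one side of a constraint to the other. We therefore measure a rule by its *margin*

$$
w_R(\beta):=\sigma_R(\beta)+\sigma_R(-\beta).
$$

A two-sided constraint loses exactly $h\,w_R(\beta)$ of its range. Componentwise rounding $R^c$ has $w_{R^c}(\beta)=\|\beta\|_1$.

Throughout, $e$ is the all ones vector, $\bar\beta:=e^\top\beta/m$, and

$$
\Gamma(\beta):=\frac1m\sum_{j<k}|\beta_j-\beta_k|.
$$

When a single vector $\beta$ is considered, subscripts denote its entries. If $\zeta$ has the quantile function $F^{-1}$, then

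$$
\Delta(\zeta)=\int_0^1\!\!\int_0^1\big(F^{-1}(v)-F^{-1}(v')\big)\operatorname{sign}(v-v')\,dv\,dv'=4\int_0^1F^{-1}(v)\big(v-\tfrac12\big)\,dv. \tag{2.3}
$$

## 3 A lower bound for all rounding rules

In dimension one the cube is optimal, but this fact does not extend by induction. We use instead an inequality for functions, which can be applied to one coordinate after another. This device is familiar from Maurey's infimal convolution inequalities [14]. Here it is combined with maximization over cosets of $\mathbb Z$.

**Lemma 3.1** *Let $\varphi:\mathbb R\to[-\infty,\infty)$ be upper semicontinuous and equal to $-\infty$ outside a bounded set. Suppose that $\widetilde\varphi(u):=\max_{z\in\mathbb Z}\varphi(u+z)$ is real-valued and bounded. Then every integrable $\zeta$ with $\mathbb E\zeta=0$ satisfies*

$$
\mathbb E\max_{t\in\mathbb R}\big(\zeta t+\varphi(t)\big)\ \ge\ \tfrac14\Delta(\zeta)+\int_0^1\widetilde\varphi(u)\,du .
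$$

*Proof* For $u\in[0,1)$ let $t(u)$ be the smallest maximizer of $\varphi$ on $u+\mathbb Z$. This is a Borel function, since only finitely many integers $z$ are relevant. Put $T:=t(U)$, with $U$ uniform on $[0,1)$. Then $T$ is bounded and $\mathbb E\varphi(T)=\int_0^1\widetilde\varphi$. For every Borel set $A$, with $|A|$ denoting its Lebesgue measure,

$$
\mathbb P(T\in A)\le\sum_{z\in\mathbb Z}\mathbb P(U+z\in A)=|A|.
$$

Thus the distribution function $H$ of $T$ is $1$-Lipschitz, and $H^{-1}(v)-H^{-1}(v')\ge v-v'$ for $v>v'$.

Realize $\zeta$ and $T$ on a common space as $\zeta=F^{-1}(V)$ and $T=H^{-1}(V)$, with $V$ uniform on $(0,1)$. Let primes denote an independent copy. From $\mathbb E\zeta=0$, monotonicity of $F^{-1}$, and (2.3), we obtain

$$
\mathbb E\,\zeta T=\tfrac12\mathbb E(\zeta-\zeta')(T-T')\ge\tfrac12\mathbb E(\zeta-\zeta')(V-V')=\tfrac14\Delta(\zeta).
$$

The maximum in the assertion is at least $\zeta T+\varphi(T)$, which completes the proof. □

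**Theorem 3.2** *Let $\beta$ have independent integrable entries. Then every rounding rule $R$ satisfies*

$$
\mathbb E\,w_R(\beta)\ \ge\ \frac12\sum_{j=1}^m\Delta(\beta_j).
$$

*Proof* Write $\beta=\mu+\eta$ with $\mu:=\mathbb E\beta$. Let $u$ be uniform on $[0,1)^m$ and independent of $\eta$. For $k=0,\dots,m$ define

$$
W_k:=\max\Big\{\mu^\top\xi+\sum_{j\le k}\eta_j\xi_j\ \Big|\ \xi\in K_R,\ \ \xi_j\in u_j+\mathbb Z\ \text{ for } j>k\Big\}.
$$

The feasible set is compact, and it is nonempty by (2.1). The function $W_k$ depends only on $\eta_1,\dots,\eta_k,u_{k+1},\dots,u_m$. It is upper semicontinuous, and $|W_k|$ is bounded by a multiple of $1+\|\eta\|_1$. Hence it is integrable.

Let $k\ge1$, and fix $\eta_1,\dots,\eta_{k-1}$ and $u_{k+1},\dots,u_m$. With $\max\emptyset=-\infty$, put

$$
\varphi(t):=\max\Big\{\mu^\top\xi+\sum_{j<k}\eta_j\xi_j\ \Big|\ \xi\in K_R,\ \ \xi_k=t,\ \ \xi_j\in u_j+\mathbb Z\ \text{ for } j>k\Big\}.
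$$

By compactness of $K_R$ and (2.1), this function satisfies the assumptions of Lemma 3.1. Moreover,

$$
W_k=\max_t\big(\eta_kt+\varphi(t)\big)\qquad\text{and}\qquad W_{k-1}=\widetilde\varphi(u_k).
$$

Both $\eta_k$ and $u_k$ are independent of the fixed variables. Applying the lemma and then integrating over the fixed variables gives

$$
\mathbb EW_k\ge\mathbb EW_{k-1}+\tfrac14\Delta(\beta_k).
$$

Since $W_m=\sigma_R(\beta)$, summation over $k$ yields

$$
\mathbb E\,\sigma_R(\beta)\ge\frac14\sum_{j=1}^m\Delta(\beta_j)+\mathbb E\max\{\mu^\top\xi\mid\xi\in K_R\cap(u+\mathbb Z^m)\}.
$$

Add the same inequality for $-\beta$. The maxima of $\mu^\top\xi$ and $-\mu^\top\xi$ over the same nonempty set have a nonnegative sum, and $\Delta(-\beta_j)=\Delta(\beta_j)$. The assertion follows. □

In particular, if the entries of $\beta$ are independent copies of $\zeta$, then $\mathbb E\,w_R(\beta)\ge G(\zeta)\,\mathbb E\|\beta\|_1$ in every dimension.

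## 4 Rounding by a line search

The post processing step in [18, Sec. 4] examines the roundings of all points on a segment which depends on the problem. We use such a search as the rounding rule itself, with a segment of fixed direction $e$. A rule is called *diagonal* if

$$
R(y)=\lfloor y+\theta(y)e\rfloor\quad\text{with some function }\theta:\mathbb R^m\to[0,1),
$$

where the floor is taken componentwise. Diagonal rules are local, and $\theta\equiv\frac12$ gives $R^c$.

### 4.1 The construction

Put

$$
\lambda:=\frac1{\sqrt{m+1}},\qquad Q:=\mathrm{Id}-\frac{1-\lambda}{m}\,ee^\top .
$$

The matrix $Q$ acts as $\lambda$ on $e$ and as the identity on $e^\perp$, so it is positive definite. Let $R^\star(y)$ be a minimizer of $(z-y)^\top Q(z-y)$ over $z\in\mathbb Z^m$. Then $K_{R^\star}$ is the Voronoi cell of $\mathbb Z^m$ for the form $Q$, and its integer translates tile $\mathbb R^m$.

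The form $Q$ is of Voronoi's first kind, and the structure of such cells is classical [6]. We prove directly what we need. Define

$$
\tau(\beta):=(1-\lambda)\,\Gamma(\beta)+\sum_{j=1}^m\big|\lambda\beta_j+(1-\lambda)\bar\beta\big|. \tag{4.1}
$$

**Lemma 4.1** *The rule $R^\star$ is diagonal, and $\sigma_{R^\star}(\beta)\le\frac12\tau(\beta)$ for all $\beta\in\mathbb R^m$.*

*Proof* Let $z=R^\star(y)$ and $\xi=z-y$. For $J\subseteq\{1,\dots,m\}$ with indicator vector $1_J$, comparison of $z$ with $z\pm1_J$ gives

$$
|1_J^\top Q\xi|\le\tfrac12\,1_J^\top Q1_J=\tfrac12\Big(\lambda|J|+\frac{1-\lambda}m\,|J|\,(m-|J|)\Big). \tag{4.2}
$$

Put $t:=(1-\lambda)\bar\xi$. For singletons, (4.2) implies $|\xi_j-t|<\frac12$. For the full index set it implies $|\bar\xi|\le\frac12$, and thus $|t|<\frac12$. Hence $z=\lfloor y+(t+\frac12)e\rfloor$, and the rule is diagonal.

Now let $\gamma:=Q^{-1}\beta=\beta+(\lambda^{-1}-1)\bar\beta e$. Set $J_s:=\{j\mid\gamma_j>s\}$ for $s>0$ and $J_s:=\{j\mid\gamma_j<s\}$ for $s<0$. Then

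$$
\gamma=\int_{\mathbb R}\operatorname{sign}(s)1_{J_s}\,ds,\qquad\int_{\mathbb R}|J_s|\,ds=\|\gamma\|_1,\qquad\int_{\mathbb R}|J_s|\,(m-|J_s|)\,ds=m\,\Gamma(\gamma).
$$

Integrating (4.2), we obtain

$$
\beta^\top\xi=\gamma^\top Q\xi\le\tfrac12\big(\lambda\|\gamma\|_1+(1-\lambda)\Gamma(\gamma)\big)=\tfrac12\tau(\beta).\qquad\square
$$

The lemma shows how to compute $R^\star(y)$, in the manner of the nearest point algorithm for the lattice $A_n^*$ in [15]. Start from $z=\lfloor y\rfloor$, and raise the entries by one in the order of decreasing fractional parts of $y$. Among the $m+1$ resulting vectors, return one which minimizes

$$
\|z-y\|_2^2-\frac{1-\lambda}m\big(e^\top(z-y)\big)^2.
$$

Each update of this expression takes constant time, so $O(m\log m)$ arithmetic operations suffice. The same holds for evaluating $\tau(\beta)$, by sorting $\beta$.

### 4.2 Optimality among diagonal rules

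We use the Knaster–Kuratowski–Mazurkiewicz lemma [10] in the following form. Let $C_0,\dots,C_m$ be closed subsets of an $m$-simplex. If every point of the simplex lies in some $C_k$ for which its $k$th barycentric coordinate is positive, then these sets have a common point.

For an ordering $\omega=(\omega_1,\dots,\omega_m)$ of $\{1,\dots,m\}$, put $v^{\omega,k}:=1_{\{\omega_1,\dots,\omega_k\}}$, $k=0,\dots,m$.

**Lemma 4.2** *For every diagonal rule $R$ and every ordering $\omega$ there is a point $y^\omega$ with $v^{\omega,k}-y^\omega\in K_R$ for all $k=0,\dots,m$.*

*Proof* The points $v^{\omega,k}$ are the vertices of the simplex $S=\{y\mid1\ge y_{\omega_1}\ge\dots\ge y_{\omega_m}\ge0\}$. The $k$th barycentric coordinate of $y\in S$ is $y_{\omega_k}-y_{\omega_{k+1}}$, with the conventions $y_{\omega_0}=1$ and $y_{\omega_{m+1}}=0$.

As $1-\theta(y)\in(0,1]$, there is an index $k$ with $y_{\omega_k}\ge1-\theta(y)>y_{\omega_{k+1}}$. For this index $R(y)=v^{\omega,k}$, and the barycentric coordinate is positive. The closed sets $C_k:=\{y\in S\mid v^{\omega,k}-y\in K_R\}$ therefore have a common point. □

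The points $y^\omega$ are unknown. The next proof eliminates them by choosing $\omega$ so that the conditional mean of $\beta$ vanishes.

**Theorem 4.3** *Let $\beta$ be a standard normal vector in $\mathbb R^m$. Then every diagonal rule $R$ satisfies*

$$
\mathbb E\,w_R(\beta)\ \ge\ \frac{m-1+\sqrt{m+1}}{\sqrt\pi},
$$

*with equality for $R^\star$. Moreover, $w_{R^\star}=2\sigma_{R^\star}=\tau$ on all of $\mathbb R^m$.*

*Proof* Let $X_0,\dots,X_m$ be independent standard normal variables, and put $\bar X:=\frac1m\sum_{j=1}^mX_j$. The variable $\lambda(\bar X-X_0)$ is centered normal with variance $1/m$, and it is independent of $(X_j-\bar X)_{j=1}^m$. Hence we may realize the standard normal vector $\beta$ as

$$
\beta_j=X_j-\bar X+\lambda(\bar X-X_0),\quad j=1,\dots,m.
$$

Sort the indices $0,\dots,m$ by increasing values of $X$, and rotate this list cyclically until it reads $(0,\omega_1,\dots,\omega_m)$. This defines a random ordering $\omega$. The indicator vector $v$ of $\{j\mid X_j>X_0\}$ is one of the $v^{\omega,k}$, so Lemma 4.2 gives

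$$
\sigma_R(\beta)\ge\beta^\top v-\beta^\top y^\omega .
$$

The event that $\omega$ takes a given value is invariant under permuting the entries of $X$ along the cycle $(0,\omega_1,\dots,\omega_m)$. Thus the $m+1$ conditional means $\mathbb E(X_j\mid\omega)$ coincide. It follows that $\mathbb E(\beta\mid\omega)=0$, and so $\mathbb E\,\beta^\top y^\omega=0$.

The difference $X_j-X_0$ has variance $2$, and

$$
\operatorname{Cov}(\beta_j,X_j-X_0)=1-\frac1m+\lambda\,\frac{m+1}m=\frac{m-1+\sqrt{m+1}}m .
$$

Centered jointly normal variables $Y,Z$ satisfy $\mathbb E\,Y1_{\{Z>0\}}=\operatorname{Cov}(Y,Z)/\sqrt{2\pi\operatorname{Var}Z}$. Therefore

$$
\mathbb E\,\sigma_R(\beta)\ge\mathbb E\,\beta^\top v=\frac{m-1+\sqrt{m+1}}{2\sqrt\pi}. \tag{4.3}
$$

Since $-\beta$ has the same distribution as $\beta$, the asserted inequality follows.

In (4.1), each $\beta_j-\beta_k$ has variance $2$, and each $\lambda\beta_j+(1-\lambda)\bar\beta$ has variance $\lambda^2(1-\frac1m)+\frac1m=2\lambda^2$. Consequently,

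$$
\mathbb E\,\tau(\beta)=\frac2{\sqrt\pi}\Big((1-\lambda)\frac{m-1}2+m\lambda\Big)=\frac{m-1+\sqrt{m+1}}{\sqrt\pi}.
$$

The continuous function $\tau-2\sigma_{R^\star}$ is nonnegative by Lemma 4.1, and its Gaussian mean is nonpositive by (4.3). Hence it vanishes everywhere. □

The first intrinsic volume of a convex body $K$ is $V_1(K)=\sqrt{2\pi}\,\mathbb E\max_{\xi\in K}\beta^\top\xi$, with $\beta$ standard normal. It is proportional to the mean width and equals $m$ for the unit cube.

**Corollary 4.4** *The infimum of $V_1(K)$ over all convex bodies with $K+\mathbb Z^m=\mathbb R^m$ satisfies*

$$
\frac m{\sqrt2}\ \le\ \inf V_1(K)\ \le\ \frac{m-1+\sqrt{m+1}}{\sqrt2}.
$$

*The same bounds hold if the translates are required to tile.*

*Proof* Such a body meets every coset of $\mathbb Z^m$, so there is a rule with $K_R\subseteq K$. Theorem 3.2 with $\Delta(\beta_j)=2/\sqrt\pi$ gives the lower bound. The tile $K_{R^\star}$ gives the upper bound. □

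**Example 4.5** For standard normal coefficients, $R^\star$ needs the following fractions of the expected $\ell_1$-margin.

| $m$ | 1 | 2 | 3 | 10 | 100 | 1000 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| fraction | 1 | 0.966 | 0.943 | 0.871 | 0.771 | 0.729 | 0.707 |

For $m=2$ its error body is Choe's hexagon. More generally, let the $\beta_j$ be independent copies of any $\zeta$ with mean zero and variance $s^2$. The variance computation above gives

$$
\mathbb E\,w_{R^\star}(\beta)\le\tfrac m2\Delta(\zeta)+s\sqrt{2m}.
$$

By Theorem 3.2, $R^\star$ is then within $s\sqrt{2m}$ of the best of all rules. □

## 5 Dithered rounding

If the coefficients have a nonzero mean, the second term of (4.1) is of order $m$. To remove it we replace the diagonal by a small family of shifts. The construction combines subtractive dithering [7] with two-point sampling [4].

Let $m\ge2$, and choose a prime $q$ with $m\le q\le2m$. Let $\mathcal D$ be the family of the $q^2$ vectors $d$ with entries

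$$
d_j=\frac{((a+cj)\bmod q)+\frac12}{q}-\frac12,\quad j=1,\dots,m,
$$

where $a,c\in\{0,\dots,q-1\}$. For given $y$ and $d\in\mathcal D$, put

$$
z(d):=\lfloor y+d+\tfrac12e\rfloor,\qquad r(d):=z(d)-y-d\in(-\tfrac12,\tfrac12]^m .
$$

The rounding error is $r(d)+d$. Since $\|d\|_\infty<\frac12$, every rule which selects one of the points $z(d)$ is local.

If $(a,c)$ is drawn uniformly, the entries $d_j$ are pairwise independent, with mean zero and variance at most $1/12$. Each $r_j$ is a function of $d_j$, so the $r_j$ are pairwise independent as well. Furthermore, $r_j$ is uniform on $q$ points, one in each of the intervals $(-\frac12+\frac kq,-\frac12+\frac{k+1}q]$, $k=0,\dots,q-1$.

**Lemma 5.1** *If $\beta$ has independent entries and $\nu^2:=\mathbb E\|\beta\|_2^2<\infty$, then*

$$
\mathbb E\max_{d\in\mathcal D}(\beta-\mathbb E\beta)^\top d\le\nu\sqrt{2\log(2m)}.
$$

*Proof* Let $\beta'$ be an independent copy of $\beta$, and let $\varepsilon_j$ be independent uniform signs. By Jensen's inequality and symmetry, the left-hand side is at most $\mathbb E\max_d\sum_j\varepsilon_j(\beta_j-\beta_j')d_j$.

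For $N$ vectors of Euclidean norm at most $L$, the expected maximum of their inner products with $\varepsilon$ is at most $L\sqrt{2\log N}$ (see [1, Sec. 2.5]). Apply this conditionally on $\beta,\beta'$, with $N=q^2$ and $L=\frac12\|\beta-\beta'\|_2$. The assertion follows from $\mathbb E\|\beta-\beta'\|_2\le\sqrt2\,\nu$ and $q\le2m$. □

### 5.1 One rule for all common distributions

Let $r^\uparrow$ denote the increasing rearrangement of a vector $r$, and put $\rho_k:=(2k-1-m)/(2m)$, $k=1,\dots,m$. We define $R^\circ(y):=z(d)$, where $d\in\mathcal D$ minimizes

$$
\Phi(d):=\|r(d)^\uparrow-\rho\|_2^2+\frac{(e^\top d)^2}m .
$$

Thus $R^\circ$ selects a balanced shift whose residuals are nearly equidistant. Enumeration of $\mathcal D$ takes $O(m^3\log m)$ arithmetic operations.

**Theorem 5.2** *Let $m\ge2$.*

*a) Every $\beta\in\mathbb R^m$ satisfies*

$$
\sigma_{R^\circ}(\beta)\le\tfrac12\Gamma(\beta)+\|\beta\|_2+\max\{\beta^\top d\mid d\in\mathcal D,\ |e^\top d|\le\sqrt m\}.
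$$

*b) If the entries of $\beta$ are independent copies of $\zeta$, with $s^2:=\mathbb E\zeta^2<\infty$, then*

$$
\mathbb E\,\sigma_{R^\circ}(\pm\beta)\le\tfrac m4\Delta(\zeta)+4s\sqrt{m\log(2m)}.
$$

*Proof* Fix $y$, draw $(a,c)$ uniformly, and let $N(t):=|\{j\mid r_j\le t\}|$. Integration between consecutive entries of $r^\uparrow$ gives the Cramér–von Mises identity

$$
\frac1m\int_{-1/2}^{1/2}\Big(N(t)-m\big(t+\tfrac12\big)\Big)^2dt=\frac1{12m}+\|r^\uparrow-\rho\|_2^2 .
$$

Pairwise independence yields $\operatorname{Var}N(t)\le m/4$, and the distribution of the $r_j$ yields $|\mathbb EN(t)-m(t+\frac12)|\le m/q\le1$. Hence

$$
\mathbb E\,\Phi(d)\le\frac14+\frac1m+\frac1{12}<1.
$$

The minimizing shift therefore satisfies $\|r^\uparrow-\rho\|_2\le1$ and $|e^\top d|\le\sqrt m$. By the rearrangement and Cauchy–Schwarz inequalities,

$$
\beta^\top r\le(\beta^\uparrow)^\top r^\uparrow\le(\beta^\uparrow)^\top\rho+\|\beta\|_2=\tfrac12\Gamma(\beta)+\|\beta\|_2 .
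$$

Since $R^\circ(y)-y=r+d$, this proves a).

For b), note that $\mathbb E\,\Gamma(\beta)=\frac{m-1}2\Delta(\zeta)$ and $\mathbb E\|\beta\|_2\le s\sqrt m$. By Lemma 5.1, the maximum in a) has expectation at most $|\mathbb E\zeta|\sqrt m+s\sqrt{2m\log(2m)}$. Now use $|\mathbb E\zeta|\le s$ and $2+\sqrt{2\log(2m)}\le4\sqrt{\log(2m)}$. The same argument applies to $-\beta$. □

The bound in a) is computable in polynomial time and may replace $\sigma_R$ in Proposition 2.1. Feasibility is thus guaranteed for arbitrary data. Randomness only enters the assessment of the margin.

Theorems 3.2 and 5.2 together answer the question from the introduction.

**Corollary 5.3** *Let $\zeta$ be integrable and not almost surely zero, and let the $m$ entries of $\beta$ be independent copies of $\zeta$. Then, with the infimum taken over all rounding rules,*

$$
\lim_{m\to\infty}\ \inf_R\frac{\mathbb E\,w_R(\beta)}{\mathbb E\|\beta\|_1}=\lim_{m\to\infty}\frac{\mathbb E\,w_{R^\circ}(\beta)}{\mathbb E\|\beta\|_1}=G(\zeta).
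$$

*Proof* By Theorem 3.2, both quotients are at least $G(\zeta)$. Let $\zeta_L$ be the projection of $\zeta$ onto $[-L,L]$, so that $\Delta(\zeta_L)\le\Delta(\zeta)$. Theorem 5.2b) and (2.2) give

$$
\limsup_{m\to\infty}\frac1m\mathbb E\,w_{R^\circ}(\beta)\le\tfrac12\Delta(\zeta)+2\,\mathbb E|\zeta-\zeta_L|.
$$

The last term tends to zero as $L\to\infty$. □

### 5.2 Coefficients with different distributions

Theorem 3.2 also has a counterpart for unequal distributions, if the rule may depend on them.

**Theorem 5.4** *Let $m\ge2$, and let $\beta$ have independent entries with $\nu^2:=\mathbb E\|\beta\|_2^2<\infty$. Then there is a local rule $R$, depending only on the distribution of $\beta$, with*

$$
\mathbb E\,w_R(\beta)\le\frac12\sum_{j=1}^m\Delta(\beta_j)+10\,\nu\sqrt{\log(2m)}.
$$

*Proof* Let $\mu:=\mathbb E\beta$, and let $F_j^{-1}$ be the quantile function of $\beta_j$. On $[-\frac12,\frac12]$ let $\psi_j$ be the primitive of $F_j^{-1}(\cdot+\frac12)$ with integral zero. It is convex, has a zero, and has total variation $\mathbb E|\beta_j|$. In particular, $|\psi_j|\le\mathbb E|\beta_j|$.

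Define $\psi_j^*(b):=\max_{|t|\le1/2}(bt-\psi_j(t))$. For $b=F_j^{-1}(t+\frac12)$ the maximum is attained at $t$. Hence (2.3) gives

$$
\mathbb E\,\psi_j^*(\beta_j)=\int_{-1/2}^{1/2}\big(tF_j^{-1}(t+\tfrac12)-\psi_j(t)\big)\,dt=\tfrac14\Delta(\beta_j).
$$

For fixed $y$, put $\Psi_\pm(d):=\sum_j\psi_j(\pm r_j(d))$ and draw $(a,c)$ uniformly. The mean of $\psi_j(\pm r_j)$ is a Riemann sum with step $1/q$ for a vanishing integral, so its absolute value is at most $\mathbb E|\beta_j|/q$. Thus $(\mathbb E\Psi_\pm)^2\le m\nu^2/q^2\le\nu^2/2$. Pairwise independence gives $\operatorname{Var}\Psi_\pm\le\nu^2$ and $\mathbb E(\mu^\top d)^2\le\nu^2/12$.

Let $R(y):=z(d)$, where $d$ minimizes $\Psi_+^2+\Psi_-^2+(\mu^\top d)^2$. The minimum is at most $4\nu^2$, so $|\Psi_\pm(d)|$ and $|\mu^\top d|$ are at most $2\nu$. From $\pm\beta_jr_j\le\psi_j^*(\beta_j)+\psi_j(\pm r_j)$ we obtain

$$
\sigma_R(\pm\beta)\le\sum_{j=1}^m\psi_j^*(\beta_j)+4\nu+\max_{d\in\mathcal D}\big(\pm(\beta-\mu)^\top d\big).
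$$

Take expectations, apply Lemma 5.1 to $\pm\beta$, and use $4+\sqrt{2\log(2m)}\le5\sqrt{\log(2m)}$. □

## 6 Fixed constraints and admissible mesh sizes

For local rules the coefficients themselves need not be random. It suffices to average over the numbering of the variables. The quantity $\Gamma(\beta)$ then takes the place of $\|\beta\|_1$.

**Proposition 6.1** *Let $m\ge2$, let $\beta\in\mathbb R^m$ be fixed, and put $\delta:=\max_j\beta_j-\min_j\beta_j$. Let $\Pi$ be a uniformly random permutation matrix. Then every local rule $R$ satisfies*

$$
\mathbb E\,w_R(\Pi\beta)\ge\Gamma(\beta)-\delta\sqrt m,
$$

*whereas*

$$
\mathbb E\,w_{R^\circ}(\Pi\beta)\le\Gamma(\beta)+\delta\sqrt m+8\|\beta\|_2\sqrt{\log(2m)}.
$$

*Proof* Draw the entries of $\widetilde\beta$ independently and uniformly from the list $\beta_1,\dots,\beta_m$. Then $\frac m2\Delta(\widetilde\beta_1)=\Gamma(\beta)$ and $\mathbb E\|\widetilde\beta\|_2^2=\|\beta\|_2^2$. Choose $\Pi$ so that $\Pi\beta$ is ordered like $\widetilde\beta$, breaking ties uniformly at random. By exchangeability, $\Pi$ is uniform.

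Let $N(t)$ and $\widetilde N(t)$ count the entries of $\beta$ and $\widetilde\beta$ which do not exceed $t$. The variable $\widetilde N(t)$ is binomial with mean $N(t)$ and variance at most $m/4$. The two counts agree outside an interval of length $\delta$. Therefore

$$
\mathbb E\|\Pi\beta-\widetilde\beta\|_1=\int_{\mathbb R}\mathbb E|\widetilde N(t)-N(t)|\,dt\le\tfrac12\delta\sqrt m .
$$

By (2.2), the expected margins of $\Pi\beta$ and $\widetilde\beta$ differ by at most $\delta\sqrt m$. Now apply Theorems 3.2 and 5.2b) to $\widetilde\beta$. □

Finally we turn to the largest mesh size with a nonempty inner parallel set, which is certified in [18, Prop. 2.7]. Let $\beta_1,\dots,\beta_p$ again denote the constraint vectors, and consider

$$
\widehat M=\{y\in\mathbb R^m\mid|\beta_i^\top(y-y^0)|\le1,\ i\in I\}
$$

with an arbitrary center $y^0$. Let $\bar h_R$ be the supremum of all $h>0$ for which $\widehat M$ contains a translate of $hK_R$.

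**Corollary 6.2** *Let all entries of $\beta_1,\dots,\beta_p$ be independent copies of a fixed bounded random variable $\zeta$ which is not almost surely constant. Let $m\to\infty$ with $\log p=o(m)$. Then*

$$
\frac{\bar h_{R^\circ}}{\bar h_{R^c}}\to\frac1{G(\zeta)}\quad\text{in probability.}
$$

*For every sequence of local rules $R$ fixed in advance and every $\varepsilon>0$, the probability that $\bar h_R/\bar h_{R^c}$ exceeds $1/G(\zeta)+\varepsilon$ tends to zero.*

*Proof* Testing the translate $y^0+hK_R$, and comparing widths in the direction $\beta_1$, gives

$$
\frac1{\max_{i,\pm}\sigma_R(\pm\beta_i)}\le\bar h_R\le\frac2{w_R(\beta_1)}. \tag{6.1}
$$

Let $|\zeta|\le L$. For a local rule, changing one entry of $\beta_i$ changes $\sigma_R(\pm\beta_i)$ by at most $2L$, in view of (2.2). The bounded differences inequality [1, Th. 6.2] yields

$$
\mathbb P\big(|\sigma_R(\pm\beta_i)-\mathbb E\,\sigma_R(\pm\beta_i)|>\varepsilon m\big)\le2\exp\big(-\varepsilon^2m/(2L^2)\big).
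$$

Since $\log p=o(m)$, the largest of these $2p$ deviations is $o(m)$ in probability.

For $R^c$, both bounds in (6.1) now give $m\bar h_{R^c}\to2/\mathbb E|\zeta|$. For any local rule, Theorem 3.2 and the upper bound give $m\bar h_R\le4/\Delta(\zeta)+o(1)$ in probability. For $R^\circ$, Theorem 5.2b) and the lower bound give the reverse inequality. Taking quotients proves both assertions. □

For instance, with coefficients uniform on $[0,1]$, the rule $R^\circ$ asymptotically admits a mesh three times as coarse as componentwise rounding does. No local rule fixed in advance achieves a larger factor.

## 7 Conclusions

For independent, identically distributed coefficients, the fraction of the $\ell_1$-margin which no fixed rounding rule can avoid is asymptotically their Gini index. The rest can be saved in polynomial time. Only the right-hand sides of the continuous problem and the final rounding step change. The gain holds on average and not for every constraint: for $m\ge2$, (4.1) exceeds $\|\beta\|_1$ when $\beta$ is a coordinate vector. Since the tightenings for $R^c$, $R^\star$ and $R^\circ$ are explicit, they can be compared on a given instance before solving it. We have not tested the rules computationally.

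We have determined the leading term of the optimal margin, but not the next one. In particular, it remains open whether the upper bound in Corollary 4.4 is exact for $m\ge3$, that is, whether Theorem 4.3 extends from diagonal rules to all rules.
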